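# Detecting Central Nodes from the Signal Subspace Alone: Identifiability of the Structured Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what low-rank excited graph signals reveal about the central nodes when nothing is assumed about the activity of the sources. The data then reduce to a subspace, spanned by a low-rank plus sparse matrix in an unknown basis. Consider $n$ nodes, $k\gtrsim\log n$ sources and a boosted graph filter of rank $r$. We show that a random sparse influence matrix is identifiable when its density is below $(1-r/k)(1-(k+r)/n)$, and is not identifiable above. This holds for every graph when $r=1$, and for almost every filter when $r\ge2$, even if $r$ is proportional to $n$. The filter itself is never identifiable: exactly $r(r+1)/2$ parameters are lost. Nevertheless, the central nodes can be detected. For $r=1$, a leave-one-out score finds them exactly under a mild separation condition, however weak the low pass filter is. With $k=\Theta(\log n)$ sources this takes polynomial time.

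**Index Terms:** graph signal processing, low pass graph filter, centrality estimation, structured factor model, identifiability

## I. Introduction

Eigen-centrality ranks the nodes of a network by the top eigenvector of its adjacency matrix. When the edges are hidden, one may try to detect the central nodes *blindly*, from signals observed on the nodes. Principal component analysis does so if a low pass graph filter is excited by white noise [3]. The problem is harder when the filter is weak and only a few external sources are present.

He and Wai [1] treated this case through a *structured factor model* $Y=(S+L)Z$. The sparse matrix $S$ records which source influences which node, the low-rank matrix $L$ carries the centrality, and $Z$ holds the activities of the sources. They estimate $Z$ by non-negative matrix factorization (NMF) and then separate $S$ from $L$ by robust PCA (RPCA). Their identifiability guarantee is approximate. It needs $Z$ to be non-negative and sufficiently scattered, and their error bound uses independent entries. The follow-up [2] takes $Z$ as observed. Without non-negativity, an unknown change of basis hides the sparsity, and [1, Sec. IV-A] regards this as an obstruction.

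Yet sources such as market factors are signed and correlated. We therefore ask: *if $Z$ is arbitrary, what do the graph signals still determine?* We find that they determine the sparse factor, fail to determine the eigen-centrality vector, and still reveal the central nodes.

The two ingredients of the model have been studied separately. RPCA [5], [6] works in a known basis. Dictionary learning [7], [8] allows an unknown basis but no low-rank term. It looks for the columns of $S$ inside the span of the data, whereas here they lie outside that span. For each of the two problems, [9] predicts phase transitions by non-rigorous methods. To our knowledge, no exact identifiability result has been published for their combination with arbitrary $Z$.

Our proof borrows the comparison of tangent spaces from global rigidity and generic matrix completion [10]–[12]. The use of one extra rank to pass from local to global uniqueness appears in [13]. The new difficulty is that the tangent space is built from $S$ itself, so it is tied to the zero pattern it must be compared with. We handle this by tiling the pattern with circulant blocks.

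**Contributions.**

- We find the sharp density threshold for identifying the sparse factor from the signal subspace (Theorem 1).
- We describe all symmetric filters of the given boosted rank that explain the same signals (Theorem 2).
- We give a centrality score that is unaffected by this ambiguity, with an entrywise error bound (Theorem 3). For rank one we also give an explicit recovery algorithm (Proposition 1).

**Organization.** Section II introduces the model. Section III treats identifiability, Section IV detection, and Section V computation. Proofs are in the appendices.

**Notations.** We write $\operatorname{ran}X$ for the column span, $\|X\|$ for the spectral or Euclidean norm, and $\|X\|_0$ for the number of non-zero entries. The space $\mathbb R^\Omega$ consists of the $n\times k$ matrices supported in $\Omega$. The letters $\Pi$ and $D$ denote permutation and diagonal matrices. The positive constants $c,K,K_0$ depend only on $\epsilon$ and the entry distribution in Assumption 2. Throughout, $n$ is sufficiently large.

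## II. Graph Signal Model

Let $A$ be the weighted adjacency matrix of a connected undirected graph on $n$ nodes, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. Its eigen-centrality vector is the unit top eigenvector $v>0$. The *central nodes* are the $C$ nodes with the largest $v_i$. A graph filter $H=h(A)$ produces the signals
$$Y=HBZ,\qquad B\in\mathbb R^{n\times k},\quad Z\in\mathbb R^{k\times m}.\tag{1}$$
Here $B$ is the influence matrix, and $H$, $B$, $Z$ are all unknown.

**Assumption 1.** The filter is invertible and low pass: $h(\lambda_1)>|h(\lambda_j)|$ for $j\ge2$. For some $\rho>0$, the boosted filter $F=H-\rho I$ of [4] has rank $r$, where $1\le r<k$ and $k+r\le n$.

We absorb $\rho$ into $Z$ and take $\rho=1$, so that $Y=(B+FB)Z$. Put $\theta=h(\lambda_1)-1$, which is positive since $1$ is a multiple eigenvalue of $H$.

**Example 1.** If $r=1$, then $H=I+\theta vv^\top$, and the low pass ratio is $\eta=1/(1+\theta)$. This describes a filter with a flat stopband on any graph. It is the exact form of the nearly rank-one model in [1].

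**Example 2.** If $A$ has rank $r$, as in a weighted dot product graph, then $h(A)-h(0)I$ has rank at most $r$ for every $h$.

**Assumption 2.** The entries of $B$ are i.i.d. and independent of the graph. Each is zero with probability $1-p$, where $p\in(0,1)$ is fixed, and is otherwise drawn from a fixed density on $[0,1]$. The matrix $Z$ has rank $k$ and is otherwise arbitrary.

Let $\Omega$ be the support of $B$. Define the *signal subspace*
$$\mathcal U=\operatorname{ran}Y=\operatorname{ran}(HB).\tag{2}$$
Any pair $(H',B')$ with $\operatorname{ran}(H'B')=\mathcal U$ explains $Y$ for a suitable $Z'$, so $\mathcal U$ is all the information available. If independent white noise is added to (1), then $\mathcal U$ is still the principal subspace of the population second moment.

## III. Identifying the Structured Factor Model

### A. A Sharp Threshold for the Sparse Factor

Call $S'\in\mathbb R^{n\times k}$ *feasible* if $\operatorname{ran}(S'+L')=\mathcal U$ for some $L'$ of rank at most $r$. We study the criterion
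$$\min\ \|S'\|_0\quad\text{s.t.}\quad S'\text{ is feasible},\tag{3}$$
and the critical density
$$p^\star=\Big(1-\frac rk\Big)\Big(1-\frac{k+r}n\Big).\tag{4}$$
"Almost every $F$" will mean $F=V\Sigma V^\top$ for almost every $V\in\mathbb R^{n\times r}$ and any diagonal sign matrix $\Sigma$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $\epsilon>0$ and let $k\ge K_0\log n$. There is an event of probability $1-O(1/n)$, depending only on $\Omega$, on which the following statements hold almost surely. They hold for every $F$ if $r=1$, and for almost every $F$ if $r\ge2$.*

*(i) If $p\le p^\star-\epsilon$, then every minimizer of (3) equals $B\Pi D$ with $D$ invertible.*

*(ii) If $p\ge p^\star+\epsilon$, then the minimizers are strictly sparser than $B$. Moreover, $B$ is a limit of non-negative feasible matrices with support $\Omega$ that are not of the form $B\Pi D$.*

The proof is in Appendix C. By (ii), even knowledge of the support does not help above the threshold. For $r=1$, the admissible range is $\log n\lesssim k\le(1-p-\epsilon)n$.

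The lower limit on $k$ has the right order. If $k\le(1-\epsilon)\log n/\log(1/p)$, then with high probability some row of $B$ has no zero. Changing that row of the low-rank factor gives a sparser feasible matrix.

To see where (4) comes from, write the low-rank factor as $VR^\top$ and put $M=S+VR^\top$. For every $G\in\mathbb R^{k\times r}$,
$$M(I+GR^\top)=S+(V+MG)R^\top.\tag{5}$$
This shear hides $kr$ of the $r(n+k-r)$ low-rank parameters. A subspace has $k(n-k)$ parameters, which leaves $k(n-k)-r(n-r)=p^\star nk$ for the sparse factor.

Two lemmas turn this count into a uniqueness theorem. For $S\in\mathbb R^\Omega$, $V\in\mathbb R^{n\times r}$ and $R\in\mathbb R^{k\times b}$, put $W=[S,V]$ and
$$\mathcal T(W,R)=\{WG+G'R^\top:\ G,G'\text{ arbitrary}\}.$$
This space of $n\times k$ matrices satisfies
$$\dim\mathcal T(W,R)=nk-(n-\operatorname{rank}W)(k-\operatorname{rank}R).\tag{6}$$

**Lemma 1.** *Let $k\ge K_0\log n$ and $p\le p^\star-\epsilon$. With probability $1-O(1/n)$ over $\Omega$, for each $b\le r+1$ and almost every $(S,V,R)$, the matrix $W$ has rank $k+r$ and*
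$$\mathbb R^\Omega\cap\mathcal T(W,R)=\{SD:\ D\text{ diagonal}\}.$$

For a set $J$ of columns of $W$, let $\Omega(J)$ be the set of rows in which some column of $J$ may be non-zero. Thus $\Omega(J)=[n]$ if $J$ contains a column of $V$.

**Lemma 2.** *For every $\Omega$ and almost every $(S,V)$, each vector $x\neq0$ with support $J$ satisfies*
$$\|Wx\|_0\ge|\Omega(J)|-|J|+1.\tag{7}$$
*For $r=1$, this holds for every $V$ without zero entries and almost every $S$. If $p\le p^\star-\epsilon$, then with probability $1-O(1/n)$ over $\Omega$, every vector in $\operatorname{ran}W$ is either a multiple of a column of $S$ or has more non-zero entries than every column of $S$.*

The lemmas are proved in Appendices A and B.

### B. Ambiguities

The shear (5) resembles the indeterminacy of oblique bi-factor analysis [16]. One might hope to remove it, since here the low-rank factor is $FB$ with $F$ symmetric. The next result shows exactly how much ambiguity remains.

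Let $P$ be the orthogonal projector onto $\operatorname{ran}B$, and let $P^\perp=I-P$. For any basis matrix $M$ of $\mathcal U$, put
$$\Gamma=P^\perp M(B^\top M)^{-1}B^\top.$$
In the setting of Theorem 1(i), almost surely $B^\top HB$ is invertible and $[B,V]$ and $B^\top V$ have full column rank. Hence $\Gamma$ is defined and has rank $r$. Let the columns of $E\in\mathbb R^{n\times r}$ be an orthonormal basis of $\operatorname{ran}\Gamma^\top$. Both $\Gamma$ and $E$ can be computed from $\mathcal U$ and $B\Pi D$.

**Theorem 2.** *Suppose that $\Gamma$ is defined and has rank $r$. A symmetric matrix $F'$ of rank at most $r$ satisfies $\operatorname{ran}((I+F')B)=\mathcal U$ if and only if*
$$F'=N_XX^{-1}N_X^\top,\qquad N_X=EX+\Gamma E(I+X),\tag{8}$$
*for a symmetric $r\times r$ matrix $X$ such that $X$ and $I+X$ are invertible. In that case $X=E^\top F'E$.*

**Corollary 1.** *For $r=1$, the positive semidefinite solutions in (8) have the top eigenvectors*
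$$v_t\propto P^\perp v+tPv,\qquad 0<t<1+\frac1{\theta\|Pv\|^2}.\tag{9}$$

The proofs are in Appendix D. For $t$ near $1$, the vector $v_t$ is positive. It is then the eigen-centrality of the weighted graph $F'$, whose low pass filter $I+F'$ generates the same $Y$ from the same $B$. Thus *the eigen-centrality vector is not identifiable, even if $B$ is known*.

If $Z$ has positive entries, so does the alternative $Z'$ for $t$ near $1$. Non-negativity alone therefore does not remove the ambiguity.

## IV. Detection from the Signal Subspace

All vectors in (9) share the direction of $P^\perp v$, which is the residual from regressing $v$ on $B$. Since $B$ is independent of the graph, the regression should remove little more than a constant from $v$. This suggests the following method, which uses the leave-one-out normalization of [17]. Write $P_{\mathcal U}$ for the orthogonal projector onto $\mathcal U$.

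**Algorithm 1: Subspace Detection of Central Nodes**

1. Solve (3). Choose the column signs of the solution $\widehat B$ so that $\widehat B\ge0$, and compute $P$ from $\widehat B$.
2. Let $\widehat u$ be the top left singular vector of $P^\perp P_{\mathcal U}$, signed so that $\widehat u^\top P_{\mathcal U}\widehat B\mathbf 1\ge0$.
3. Set $s_i=\widehat u_i/(1-P_{ii})$.
4. Output the $C$ nodes with the largest $s_i$ if $r=1$, and with the largest $|s_i|$ otherwise.

Define
$$\varrho=\sqrt{\log n}\,\Big(\frac{\sqrt k}n+\frac1{\sqrt{nk}}\Big),\qquad \zeta=\max_{j\ge2}\frac{|1-1/h(\lambda_j)|}{1-1/h(\lambda_1)}.$$
For $r=1$ we have $\zeta=0$. For $H=(I-\kappa A)^{-1}$ we have $\zeta=\max_{j\ge2}|\lambda_j|/\lambda_1$, independently of $\kappa$.

**Theorem 3.** *Under Assumptions 1 and 2, let $K_0\log n\le k\le(1-\epsilon)n$, and compute $s$ from $\widehat B=B\Pi D$ with $D$ positive. With probability $1-O(1/n)$, there are $\gamma\ne0$ and $|\tau|\le K/\sqrt n$ such that*
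$$\gamma s=v-\tau\mathbf 1+e+e',\qquad \|e\|_\infty\le K\varrho,\quad \|e'\|\le K\zeta\sqrt{n/k}.\tag{10}$$
*If $r=1$, then $e'=0$ and $\gamma>0$.*

Let $\Delta$ be the gap between the $C$th and $(C+1)$th largest entries of $v$.

**Corollary 2.** *In the setting of Theorem 1(i), the following holds with probability $1-O(1/n)$.*

*(a) If $r=1$ and $\Delta>2K\varrho$, then Algorithm 1 returns exactly the central nodes.*

*(b) If $r\geq 2$ and $\Delta\ge4K(\varrho+n^{-1/2})$, then it misses at most $8K^2\zeta^2n/(k\Delta^2)$ of them.*

The proofs are in Appendix E. For $\log n\ll k\ll n/\log n$ we have $\varrho=o(n^{-1/2})$. Part (a) then resolves gaps far below the root mean square centrality $n^{-1/2}$, for every low pass ratio $\eta<1$. In part (b), $\zeta$ plays the role that the boosted low pass ratio plays in [1, Lemma 3], now with no assumption on $Z$ beyond its rank.

## V. Practical Issues

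Problem (3) is combinatorial, but for $r=1$ it has useful structure. Rescale each column $b_j$ of $B$ to $\tilde b_j=b_j/(v^\top b_j)$. The *pair differences* $x_{jl}=\tilde b_j-\tilde b_l$ are orthogonal to $v$, so they pass through the filter unchanged. They turn out to be the sparsest vectors of $\mathcal U$, and we find them by a form of information set decoding [18]. Put $c_1=p(1-p)^2/2$.

**Algorithm 2: Recovery of the Sparse Factor for $r=1$**

1. Start from $\mathcal X=\mathcal U$. While $\dim\mathcal X\ge2$, choose uniformly a node $i$ at which $\mathcal X$ does not vanish identically, and replace $\mathcal X$ by $\{x\in\mathcal X:x_i=0\}$. Repeat this procedure $\lceil3c_1^{-k}\log n\rceil$ times, and keep the $\binom k2$ sparsest distinct lines.
2. Call two kept lines adjacent if their span contains a third. Find the $k$ cliques of size $k-1$. Intersect the supports within each clique to obtain sets $\Omega_1,\dots,\Omega_k$.
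3. Return a non-zero solution $[X_1,\dots,X_k]$ of the linear conditions $\operatorname{supp}X_j\subseteq\Omega_j$ and $X_j-X_l\in\mathcal U$.

**Proposition 1.** *Under Assumptions 1 and 2, let $r=1$ and $K_0\log n\le k\le\sqrt n$. With probability $1-O(1/n)$, Algorithm 2 returns $B\Pi D$, with $D$ invertible, in $c_1^{-k}\operatorname{poly}(n)$ arithmetic operations.*

The proof is in Appendix F. The running time is polynomial for $k=\Theta(\log n)$, which is the smallest order at which (3) can succeed.

## VI. Conclusions

Central nodes can be detected without a model for the activity of the sources. Below the density (4), the signal subspace determines the influence matrix. It determines the filter up to $r(r+1)/2$ parameters, and in rank one it determines every sufficiently separated set of central nodes.

The analysis assumes an exact subspace and a boosted filter of exactly low rank. We have not proved stability under finite-sample noise or stopband ripple. For $r\ge2$, Theorem 1 excludes a null set of filters, which may contain exact block models. A polynomial-time algorithm for $k\gg\log n$ or $r\ge 2$ remains to be found.

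## Appendix A: Proof of Lemma 1

**Fact 1** (Chebotarev; see [15]). *If $d$ is prime and $\omega=e^{2\pi\mathrm i/d}$, then every square submatrix of $(\omega^{st})_{s,t\in\mathbb Z_d}$ is nonsingular.*

A *zero* of row $i$ is an index $j$ with $(i,j)\notin\Omega$. Let $I\subseteq[n]$ and $J\subseteq[k]$, and let $W_I$ consist of the rows of $W$ in $I$. Call $(I,J,b)$ *rigid* if there is a *witness*: a complex triple $(S,V,R)$, with $S$ supported in $\Omega$ and $R\in\mathbb C^{|J|\times b}$, such that

- $W_I$ and $R$ have full column rank, and
- every $X\in\mathcal T(W_I,R)$ supported in $\Omega\cap(I\times J)$ has the form $S_{I,J}D$.

Given the first condition, the second says that the map from $(G,G')$ to the entries of $W_IG+G'R^\top$ outside $\Omega$ has rank at least $\dim\mathcal T-|J|$. The witnesses therefore form a Zariski open set. If one exists, then almost every real triple is a witness. We must show that $([n],[k],r+1)$ is rigid.

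**Step 1: Three rules.**

(R1) Rigidity persists when $b$ is decreased. It also passes from $(I,J,b)$ to $(I,J_0,0)$ for $J_0\subseteq J$, by padding $X$ with zero columns.

(R2) If the sets $J_t$ are disjoint and each $(I,J_t,b_t)$ is rigid, then $(I,\bigcup_t J_t,\sum_t b_t)$ is rigid. To see this, take a common generic $(S,V)$ and a block diagonal $R$.

(R3) If $(I,J,b)$ is rigid and every row has at least $b$ zeros in $J$, then $([n],J,b)$ is rigid. Indeed, take a generic triple, and let $X=WG+G'R^\top$ be supported in $\Omega$. After subtracting some $S_{[n],J}D$, we have $X_I=0$. Then $G=-W_I^\dagger G'_IR^\top$, so every row of $X$ lies in $\operatorname{ran}R$. Each row has $b$ zeros and all $b\times b$ minors of $R$ are non-zero, so $X=0$.

**Step 2: Parameters.** Put $\alpha=(k+r)/n$, $\beta=r/k$ and $\delta=\epsilon/5$, so that $(1-\alpha)(1-\beta)\ge p+5\delta$. Choose a prime $d\in[\sqrt{\log n},2\sqrt{\log n}]$ and set
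$$a_0=\lceil(\alpha+\delta)d\rceil,\qquad b_0=\lceil(\beta+\delta)d\rceil,\qquad z=(1-p-\delta)d.$$
There are sets $\mathcal A,\mathcal B\subseteq\mathbb Z_d$, of sizes $a_0$ and $b_0$, such that
$$|\mathcal B\cup(f-\mathcal A)|\le z\quad\text{for all }f\in\mathbb Z_d.\tag{11}$$
To see this, fix $\mathcal A$ and draw $\mathcal B$ uniformly. The complement of the union has a hypergeometric size with mean $(d-a_0)(d-b_0)/d\ge(p+2\delta)d$. By Hoeffding's inequality, (11) fails with probability at most $de^{-2\delta^2d}<1$. In particular, $b_0\le z$.

A *strip* is a set of $d$ columns of $S$. A *block* is a union of $q=\lceil2\log n/(\delta^2d)\rceil$ disjoint strips. Taking $K_0\ge6/\delta^3$ gives $qd\le\delta k/2$.

**Step 3: Tiling a strip.** Fix a block. Let $I$ be the set of rows having at least $z$ zeros in each of its strips. A row belongs to $I$ with probability at least $1-qe^{-2\delta^2d}=1-o(1)$.

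Fix a strip $J$ of the block and identify it with $\mathbb Z_d$. The next three constructions succeed except with probability $O(e^{-n^{1/4}})$.

*Anchors.* For each column $j$ of the block, choose a distinct row $i(j)\in I$ that meets $\Omega$ in column $j$ and in no other column of $J$. A row qualifies with probability at least $p(1-p)^{2d}(1-o(1))=n^{-o(1)}$, so there are more than $qd$ candidates.

*Tiles.* A tile consists of $d$ rows of $I$, labelled by $i\in\mathbb Z_d$, whose zero sets in $J$ are the shifts $\sigma+i$ of one set $\sigma$. For each $\sigma$, the number of rows of $I$ with zero set $\sigma$ is within $n^{2/3}$ of its mean. This mean is invariant under shifts. Since $2^d=n^{o(1)}$, the non-anchor rows contain $(1-o(1))n/d$ disjoint tiles.

*Assignment.* Assign each column of $W$ outside the block to a tile on which all of its entries may be non-zero. Use at most $a_0$ columns per tile, and proceed greedily. At most $(k+r)/a_0\le(1-\delta)n/d$ tiles are ever full, so at least $\delta n/(2d)$ are available. A column of $V$ fits anywhere. A new column of $S$ is independent of the construction so far, and fits each available tile independently with probability $p^d=n^{-o(1)}$. It therefore fits none with probability at most $\exp(-n^{1-o(1)})$.

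**Step 4: The witness.** Let column $j$ of the block be the unit vector at $i(j)$. Let the columns assigned to a tile be distinct characters $(\omega^{si})_{i\in\mathbb Z_d}$, $s\in\mathcal A$, on that tile, and zero elsewhere. Put $R=(\omega^{tj})_{j\in\mathbb Z_d,\,t\in\mathcal B}$. Then $W_I$ and $R$ have full column rank.

Let $X\in\mathcal T(W_I,R)$ be supported in $\Omega$. On a tile,
$$X_{ij}=\sum_{s,t}\xi_{s,t}\,\omega^{si+tj},\qquad \xi_{s,t}=0\ \text{ unless }s\in\mathcal A\text{ or }t\in\mathcal B.$$
For each $\ell\in\sigma$, we have $X_{i,i+\ell}=0$ for all $i$. A Fourier transform in $i$ gives
$$\sum_{t\in\mathcal B\cup(f-\mathcal A)}\xi_{f-t,t}\,\omega^{t\ell}=0\qquad(f\in\mathbb Z_d,\ \ell\in\sigma).$$
By (11), each $f$ gives at most $z\le|\sigma|$ unknowns. Fact 1 forces them to vanish, so $X=0$ on every tile.

On a row of $I$ that is neither an anchor nor in a tile, $W$ vanishes. That row of $X$ lies in $\operatorname{ran}R$ and has at least $b_0$ zeros, so it vanishes by Fact 1. On the anchor $i(j)$, only the entry in column $j$ can be non-zero, and only if $j\in J$. Thus $X=S_{I,J}D$, and $(I,J,b_0)$ is rigid.

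**Step 5: Assembly.** A given row has fewer than $qz$ zeros in a block with probability at most $e^{-2\delta^2qd}\le n^{-4}$. By (R2) and (R3), each block is then rigid on all rows with $b=qb_0$.

Take $\lfloor k/(qd)\rfloor$ disjoint blocks. Cover the leftover columns by one further, overlapping block, and apply (R1) to them. A union bound and (R2) show that $([n],[k],b)$ is rigid for some
$$b\ge(k-qd)(\beta+\delta)\ge r+\delta k/2\ge r+1.$$
Rule (R1) completes the proof. ∎

## Appendix B: Proof of Lemma 2

Fix $J$ and a set $I\subseteq\Omega(J)$ with $|I|=|J|$. Up to scale, the vectors $x$ with support $J$ form a family of dimension $|J|-1$. For each of them, $W_Ix=0$ imposes $|J|$ independent linear conditions on the free entries of $W$. The matrices admitting such an $x$ therefore form a null set, which proves (7). For $r=1$, rescaling the rows turns any $V$ without zero entries into any other and preserves all supports.

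Choose a constant $t\ge3$ with $(1-p)^t\le\epsilon/2$. By Hoeffding's inequality, with probability $1-O(1/n)$,
$$\big||\Omega(J)|-(1-(1-p)^{|J|})n\big|\le n^{2/3}\quad\text{for all }J\subseteq[k],\ |J|\le t.\tag{12}$$
Each column of $S$ then has $pn+o(n)$ non-zero entries. Note also that $k+r\le(1-p-\epsilon)n$. The right side of (7) is at least

- $(2p-p^2)n-o(n)$ if $J\subseteq[k]$ and $2\le|J|\le t$;
- $(p+\epsilon/2)n-o(n)$ if $J\subseteq[k]$ and $|J|>t$;
- $(p+\epsilon)n$ if $J$ contains a column of $V$.

All three bounds exceed $pn+o(n)$. ∎

## Appendix C: Proof of Theorem 1

**Fact 2** (definable choice and $C^1$ cell decomposition [19, Chs. 6–7]). *If a semialgebraic subset of $\mathbb R^N\times\mathbb R^{N'}$ projects onto a set of positive measure in $\mathbb R^N$, then it contains the graph of a $C^1$ map defined on a nonempty open set.*

We first treat free triples $(S,V,R)\in\mathbb R^\Omega\times\mathbb R^{n\times r}\times\mathbb R^{k\times r}$, with $M=S+VR^\top$ and $\mathcal U=\operatorname{ran}M$. For invertible $Q$, put $\Phi_\Omega(S,V,R,Q)=MQ$. Its derivative is
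$$(\dot S+\dot VR^\top+V\dot R^\top+M\dot QQ^{-1})Q.$$
Since $\operatorname{ran}[M,V]=\operatorname{ran}W$, the image of the derivative is $\mathcal E=(\mathbb R^\Omega+\mathcal T(W,R))Q$.

**Step 1: Part (i) for almost every triple.** Suppose that, on a set of positive measure, some feasible $S'$ has $\|S'\|_0\le|\Omega|$ and is not a rescaled permutation of $S$. We may assume that its support is a fixed set $\Omega'$. By Fact 2, on some open set we can select $(S',V',R',Q')$ as a $C^1$ function of $(S,V,R,Q)$ such that
$$\Phi_{\Omega'}(S',V',R',Q')=\Phi_\Omega(S,V,R,Q).$$
Choose a point of this open set, and a vector $y\notin\operatorname{ran}R$, such that $R$ has rank $r$, Lemma 2 holds, and Lemma 1 holds for both $R$ and $[R,y]$. The chain rule gives
$$\mathcal E\subseteq\mathcal E':=(\mathbb R^{\Omega'}+\mathcal T(W',R'))Q',\qquad W'=[S',V'].$$
By Lemma 1 and (6),
$$\dim\mathcal E=|\Omega|+nk-(n-k-r)(k-r)-k.$$
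Let $k'=\operatorname{rank}S'$, so that $\operatorname{rank}W'\le k'+r$. The space $\{S'D\}$ has dimension at least $k'$ and lies in both $\mathbb R^{\Omega'}$ and $\mathcal T(W',R')$. Hence
$$\dim\mathcal E'\le|\Omega|+nk-(n-k'-r)(k-r)-k'=\dim\mathcal E-(k-k')(k-r-1).$$
Since $k-r\ge pk\ge2$, we conclude that $k'=k$ and $\mathcal E'=\mathcal E$.

Let $x$ be a column of $S'$. Then $\mathcal E'$ contains $xw^\top$ for every $w$. So $xy^\top-T\in\mathbb R^\Omega$ for some $T\in\mathcal T(W,R)$. This difference also lies in $\mathcal T(W,[R,y])$, so it equals $SD$ by Lemma 1. Therefore $xy^\top\in\mathcal T(W,R)$. Multiplying on the right by a vector orthogonal to $\operatorname{ran}R$ but not to $y$ gives $x\in\operatorname{ran}W$.

Thus $S'$ has $k$ independent columns in $\operatorname{ran}W$. Those that are multiples of columns of $S$ correspond to distinct columns. By Lemma 2, any other column would force $\|S'\|_0>|\Omega|$. Hence $S'=S\Pi D$, a contradiction.

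**Step 2: Part (ii) for almost every triple.** With probability $1-O(1/n)$,
$$|\Omega|>k+(n-k-r)(k-r),\tag{13}$$
and $\Omega$ contains a matching of all columns to distinct rows. The matching makes $W$ generically of full column rank.

The first claim uses Valiant's bound on matrix rigidity [14]. After permuting rows, $\mathcal U$ has a basis matrix with top block $I_k$ and some bottom block $M_2$. If $\operatorname{rank}M_2<r$, subtract all of $M_2$. Otherwise, subtract the rank-$r$ matrix that agrees with $M_2$ on the rows and columns of a nonsingular $r\times r$ minor. At most $k+(n-k-r)(k-r)$ non-zero entries remain.

For the second claim, (6) and (13) give $\dim(\mathbb R^\Omega\cap\mathcal T(W,R))>k$. So the derivative of $\Phi_\Omega$ has a kernel vector with $\dot S\notin\{SD\}$. At almost every point the derivative has locally constant rank, and the fibre of $\Phi_\Omega$ then contains a curve with this tangent. Near $S$, the sparse factors along this curve are feasible, keep the support and signs of $S$, and are not of the form $S\Pi D$.

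**Step 3: Transfer to graph filters.** In either part, let $\mathcal N$ be the null set of triples for which the conclusion fails. The conclusion depends only on $(S,\mathcal U)$. By (5), $\mathcal N$ is therefore invariant under $V\mapsto V+MG$ whenever $I+GR^\top$ is invertible. It is also invariant under the row scalings $(S,V,R)\mapsto(DS,DV,R)$ with $D$ invertible.

For $r\ge2$, let $\phi(V)=V\Sigma$. For $r=1$ and the given $F=\theta vv^\top$, let $\phi(V)_i=\theta v_i^2/V_i$. Consider the rational map
$$\Psi(S,V,G)=(S,\ V+MG,\ R),\qquad R=S^\top\phi(V),\quad M=S+VR^\top.$$
Its domain and target have the same dimension. At $G=0$, a kernel vector of its derivative satisfies
$$\dot S=0,\qquad \dot V=-M\dot G,\qquad S^\top\,d\phi_V(M\dot G)=0.$$
Take $S$ of full column rank. For $r\ge2$ and $V=0$, the last equation reads $S^\top S\dot G\Sigma=0$. For $r=1$ and $V=v$, it reads $\theta S^\top HS\dot G=0$ with $H$ positive definite. In both cases $\dot G=0$.

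So $\Psi$ is a local diffeomorphism outside a null set, and $\Psi^{-1}(\mathcal N)$ is null. By shear invariance and Fubini's theorem,
$$(S,V,S^\top\phi(V))\notin\mathcal N\quad\text{for almost every }(S,V).\tag{14}$$
For $r\ge2$ we have $VR^\top=FS$, so (14) is the theorem.

For $r=1$, fix one $V$ without zero entries for which (14) holds for almost every $S$. Scale the rows by $D=\operatorname{diag}(v_i/V_i)$ and put $B=DS$. The triple becomes $(B,v,\theta B^\top v)$, whose low-rank factor is $FB$. The conclusion thus holds for the given $F$ and almost every $B\in\mathbb R^\Omega$. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

We have $\Gamma=\Gamma P$ and $\Gamma M=P^\perp M$. Comparing dimensions gives $\mathcal U=\{y:P^\perp y=\Gamma Py\}$. Hence $\operatorname{ran}((I+F')B)=\mathcal U$ if and only if
$$P^\perp F'P=\Gamma(I+PF'P)\quad\text{and}\quad I+PF'P\text{ is invertible}.\tag{15}$$

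Suppose (15) holds. Then $F'P$ has rank $r$, and its kernel is contained in $\ker\Gamma$. The two kernels coincide, so $F'P=F'EE^\top$. Symmetry gives $PF'P=EXE^\top$ with $X=E^\top F'E$. By (15), $I+X$ is invertible and $F'E=N_X$.

Since $N_X$ has rank $r$, it spans $\operatorname{ran}F'$, and $F'=N_XTN_X^\top$ for some $T$. Now $E^\top\Gamma=0$ gives $N_X^\top E=X$. Thus $N_X=F'E=N_XTX$, and $T=X^{-1}$.

Conversely, (8) gives $F'P=N_XE^\top$. Then $PF'P=EXE^\top$ and $P^\perp F'P=\Gamma E(I+X)E^\top$. Since $\Gamma=\Gamma EE^\top$, condition (15) follows. This proves Theorem 2.

For $r=1$, put $x_0=\theta\|Pv\|^2$. There is an orthogonal decomposition
$$\mathcal U=(\operatorname{ran}B\cap v^\perp)\oplus\operatorname{span}\{HPv\},\qquad HPv=Pv+x_0v.\tag{16}$$
It gives $E=Pv/\|Pv\|$ and $\Gamma Pv=\frac{x_0}{1+x_0}P^\perp v$. For a scalar $X>0$, the vector $N_X$ is therefore proportional to $P^\perp v+tPv$ with $t=\frac{X(1+x_0)}{x_0(1+X)}$. This is (9). ∎

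## Appendix E: Proofs of Theorem 3 and Corollary 2

**Fact 3** ([20, Theorem 1]). *Fix a non-degenerate distribution and $\nu>1$. There is $c>0$ such that, for large $N\ge\nu k$, an $N\times k$ matrix with i.i.d. entries from this distribution has smallest singular value at least $c\sqrt N$ with probability at least $1-e^{-cN}$.*

Let $\mu=\mathbb EB_{11}>0$ and $\bar B=B-\mu\mathbf 1\mathbf 1^\top$. The subscript $-i$ deletes row $i$, and $B_{i\cdot}$ denotes that row. By Fact 3 and the standard sub-Gaussian bounds [21], we may assume that $\|\bar B\|\le K\sqrt n$ and $\|B_{-i}^\dagger\|\le K/\sqrt n$ for all $i$. Since $(\mu\mathbf 1^\top q)\mathbf 1=B_{-i}q-\bar B_{-i}q$, every $q$ satisfies
$$\|q\|+|\mu\mathbf 1^\top q|\le K\|B_{-i}q\|/\sqrt n.\tag{17}$$

**Step 1: Leave-one-out residuals.** Put $q_i=B_{-i}^\dagger v_{-i}$ and $\ell_i=\max\{B_{i\cdot}q:\|B_{-i}q\|\le1\}$. The Sherman–Morrison formula gives
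$$\frac1{1-P_{ii}}=1+\ell_i^2,\qquad \frac{(P^\perp v)_i}{1-P_{ii}}=v_i-\mu\mathbf 1^\top q_i-\bar B_{i\cdot}q_i.\tag{18}$$
By (17), $\ell_i\le K\sqrt{k/n}$.

Let $q_*=B^\dagger v$ and $\tau=\mu\mathbf 1^\top q_*$. Then $|\tau|\le K/\sqrt n$ by (17). The normal equations give
$$B_{-i}^\top B_{-i}(q_*-q_i)=B_{i\cdot}^\top(P^\perp v)_i,$$
so $\|B_{-i}(q_*-q_i)\|\le\ell_i$. Another use of (17) yields $|\mu\mathbf 1^\top q_i-\tau|\le K\sqrt k/n$.

Write $v_{-i}=\bar v\mathbf 1+v_0$ with $v_0\perp\mathbf 1$ and $|\bar v|\le(n-1)^{-1/2}$. The vector $B_{-i}^\top v_0=\bar B_{-i}^\top v_0$ has independent centered sub-Gaussian entries. Its norm is at most $K\sqrt k$, except with probability $2e^{-ck}\le 2n^{-2}$. Hence $\|B_{-i}^\dagger v_0\|\le K\sqrt k/n$. Also, $\mathbf 1=(B_{-i}-\bar B_{-i})\mathbf 1/(\mu k)$ gives $\|B_{-i}^\dagger\mathbf 1\|\le K/\sqrt k$. Together,
$$\|q_i\|\le K\Big(\frac{\sqrt k}n+\frac1{\sqrt{nk}}\Big).$$
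Since $q_i$ is independent of row $i$, Hoeffding's inequality and a union bound give $|\bar B_{i\cdot}q_i|\le K\varrho$ for all $i$, with probability $1-O(1/n)$. The second expression in (18) thus equals $v_i-\tau+e_i$ with $|e_i|\le K\varrho$.

**Step 2: The singular vector.** Since $H^{-1}\mathcal U=\operatorname{ran}B$, we have $P^\perp P_{\mathcal U}=P^\perp(I-H^{-1})P_{\mathcal U}$. This is a positive multiple of
$$P^\perp v\,(P_{\mathcal U}v)^\top+\Xi,\qquad\|\Xi\|\le\zeta.\tag{19}$$
Put $g=\|P^\perp v\|\,\|P_{\mathcal U}v\|$. It is positive, because $v\notin\operatorname{ran}B$ by (7) and $P_{\mathcal U}v\ne0$ by Step 3 below. Let $(\sigma_1,\widehat u,\widehat w)$ be the top singular triple of (19), and put $\kappa=v^\top P_{\mathcal U}\widehat w$. Then
$$\sigma_1\ge g-\zeta,\qquad \|\sigma_1\widehat u-\kappa P^\perp v\|\le\zeta.$$
If $g\ge4\zeta$, these inequalities give $|\kappa|\ge\|P_{\mathcal U}v\|/2$, and we take $\gamma=\sigma_1/\kappa$. Otherwise, take a sufficiently small $\gamma\ne0$. In both cases,
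$$\|\gamma\widehat u-P^\perp v\|\le4\zeta/\|P_{\mathcal U}v\|.\tag{20}$$

**Step 3: The denominator.** Testing $v$ against $HPv\in\mathcal U$, and using $\|H\|=h(\lambda_1)$, gives $\|P_{\mathcal U}v\|\ge\|Pv\|$.

Let $q$ be the vector $\bar B^\top v$ with its average subtracted from each entry. Then $Bq=\bar Bq$ and $v^\top Bq=\|q\|^2$, so $\|Pv\|\ge\|q\|/\|\bar B\|$. The entries of $\bar B^\top v$ are i.i.d., centered and sub-Gaussian, with variance $\operatorname{Var}B_{11}$. Bernstein's inequality gives $\|q\|^2\ge ck$, except with probability $4e^{-ck}$. Hence $\|P_{\mathcal U}v\|\ge c\sqrt{k/n}$.

Combining this with (20), Step 1 and $1/(1-P_{ii})\le K$ proves (10).

For $r=1$, (16) shows that $P_{\mathcal U}v$ is a positive multiple of $HPv$. Moreover, $(HPv)^\top\widehat B\mathbf 1=(1+x_0)v^\top\widehat B\mathbf 1>0$. By (19), the sign rule in Algorithm 1 then makes $\widehat u$ a positive multiple of $P^\perp v$. So $\gamma>0$, which completes Theorem 3.

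Corollary 2(a) is immediate from (10). For (b), pair each missed central node $i$ with a distinct wrongly selected node $j$. Since $|\tau|+\|e\|_\infty\le\Delta/4$, we have $|e'_i|+|e'_j|\ge\Delta/2$. Each pair thus contributes at least $\Delta^2/8$ to $\|e'\|^2$. ∎

## Appendix F: Proof of Proposition 1

With probability $1-O(1/n)$, (12) holds, $B$ has full column rank, and every row has at least two zeros. Let $\Omega_j$ be the support of $b_j$. Almost surely, $x_{jl}$ has support exactly $\Omega_j\cup\Omega_l$. It therefore has $(1-p)^2n+o(n)$ zeros.

Every vector in $\mathcal U$ has the form $Bq+\theta(v^\top Bq)v$. Unless it is a multiple of a pair difference, it involves $v$ or at least three columns of $B$. By (7) and (12), it then has at most $(1-p)^3n+o(n)$ zeros. So the pair differences span the $\binom k2$ sparsest lines.

Suppose that $x_{jl}\in\mathcal X$ and $\dim\mathcal X\ge2$. Then $\mathcal X$ contains a vector that is not a multiple of any pair difference. Hence at least $c_1n$ eligible nodes are zeros of $x_{jl}$. One run therefore finds $x_{jl}$ with probability at least $c_1^k$. All pair differences are found except with probability $k^2n^{-3}$.

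Two pair differences are adjacent exactly when they share an index. The cliques of size $k-1$ are thus the stars $\{x_{jl}:l\ne j\}$. Each star is obtained from an adjacent pair by adding the lines that are adjacent to both and lie outside their span. The supports in the $j$th star intersect in $\Omega_j$, because every row has two zeros.

Finally, let $X$ solve the system in step 3. The difference $X_j-X_l\in\mathcal U$ is supported in $\Omega_j\cup\Omega_l$, so by the zero counts above it equals $t_{jl}x_{jl}$ for some scalar $t_{jl}$. Summing around triangles shows that all $t_{jl}$ equal a single number $t$. The vector $X_j-t\tilde b_j$ is then independent of $j$ and supported in $\bigcap_j\Omega_j=\emptyset$. Hence $X_j=t\tilde b_j$ for all $j$. ∎
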